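# Embedded Ensembles: Quadratic Capacity and the Extent of the Independent Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded ensemble keeps $M$ models in one network of width $N$: the weights are shared, and the models differ only by neuron-wise modulations. A fixed number of such models is known to decouple at infinite width. We determine how many a finite network can hold. For smooth networks with at least two hidden layers, we prove that gradient flow trains $M\le N^{2-\varepsilon}$ models as if they were independent, provided the gradients of the first and last layers are averaged over the models and all other gradients are summed. Every model follows its own Neural Tangent Kernel dynamics, at all times, up to an error $N^{o(1)}(\sqrt M/N+N^{-1/2})$. The rate $\sqrt M/N$ is sharp. For frozen modulations the exponent 2 is optimal: when $M\gg N^2\log N$, no polynomially bounded weights do appreciably better than the zero predictor. Finally, modulations with mean $\mu$ add an interference of order $M\mu^4$, so the independent regime extends to $|\mu|\approx M^{-1/4}$.

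## 1 Introduction

Averaging several networks is a dependable way to improve predictions, but it multiplies the cost by the number of networks. BatchEnsembles (Wen et al., 2020) and dropout ensembles (Gal and Ghahramani, 2016) avoid most of the storage cost by deriving all models from one set of weights. The models then interfere with each other during training.

Velikanov et al. (2022) called these constructions *embedded ensembles* and identified an *independent* and a *collective* regime. For a fixed number of models $M$, they proved that centered modulations make the infinite-width Neural Tangent Kernel (NTK) diagonal in the model index at initialization. They argued heuristically that this persists during training.

The question behind their work, however, is how the ensemble behaves as $M$ grows. Their experiments show that accuracy eventually drops, and that wider networks tolerate more models. The interference they measure scales like $M/N$, which suggests a capacity linear in the width $N$.

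We show that the capacity is quadratic. The linear barrier comes entirely from the first and last layers, which have only $O(N)$ weights, and it disappears when their gradients are scaled differently.

**Our contribution.**

- We prove that up to $N^{2-\varepsilon}$ models train independently. The result concerns the full nonlinear dynamics, holds for all models and all times simultaneously, and allows trainable or frozen modulations.
- We prove matching lower bounds on the interference, for centered and for shifted modulations.
- We prove that, with frozen modulations, no training method that keeps the weights polynomially bounded can go beyond order $N^2\log N$ models.

## 2 Related Work

The closest work is that of Velikanov et al. (2022), whose setting we adopt. Embedded ensembles have since become central to tabular deep learning (Gorishniy et al., 2025). Zamyatin et al. (2026) report that BatchEnsemble members can be nearly identical in practice. Cheung et al. (2019) store several tasks in one network using random signs, and ask how many can be stored. Theorems 1 and 3 determine the exponent for simultaneously trained tasks of fixed size.

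Standard proofs that the NTK stays constant (Jacot et al., 2018; Lee et al., 2019; Liu et al., 2020) control the network on a ball around its initialization, of radius $o(\sqrt N)$. Training $M$ models moves the weights by a distance of order $\sqrt M$, so this approach stops at $M\approx N$. For a single deep network with nearly as many random data points as weights, Bombari et al. (2022) prove that the initial NTK is well conditioned. Their convergence result uses duplicated neurons and an inflated last layer. We use the standard initialization and identify the trajectory of every model.

Our proofs track how a quantity depends on individual random signs. Related derivative bounds and Fourier expansions appear in the study of iterative algorithms (Chen and Lam, 2021; Golikov and Yang, 2022; Han, 2024; Jones and Pesenti, 2024). The moment computation in Lemma 5 adapts the fluctuation averaging idea of random matrix theory (Erdős et al., 2013). The new ingredient is to measure dependence on weights and on modulations in two different scales, chosen so that training becomes a contraction.

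## 3 Embedded Ensembles

Fix a depth $L\ge2$ and an input dimension $N_0$. Model $\alpha\in\{1,\dots,M\}$ computes

$$
\begin{aligned}
z^1_{\alpha i}&=N_0^{-1/2}\sum_k W^1_{ik}x_k, & h^l_{\alpha i}&=\phi(v^l_{\alpha i}z^l_{\alpha i}),\\
z^{l+1}_{\alpha i}&=N^{-1/2}\sum_{j=1}^N W^{l+1}_{ij}u^l_{\alpha j}h^l_{\alpha j},\qquad & f_\alpha(x)&=N^{-1/2}\sum_{i=1}^N a_iu^L_{\alpha i}h^L_{\alpha i}.
\end{aligned}\tag{1}
$$

The ensemble predicts $f^{\rm ens}=M^{-1}\sum_\alpha f_\alpha$. The activation $\phi$ is smooth, and it and each of its derivatives grow at most polynomially. Examples are tanh, sigmoid, softplus and GELU.

All parameters are initialized independently:

- The shared weights $\mathbf w=(W^1,\dots,W^L,a)$ are standard Gaussian.
- The modulations $u$ are either all $\mathcal N(\mu,1-\mu^2)$ with $|\mu|\le1/2$, or all uniform on $\{\pm1\}$. In the second case $\mu=0$.
- The modulations $v$ are identically distributed. They are equal to 1, or uniform on $\{\pm1\}$, or Gaussian with second moment 1.

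Trainable modulations give a **BatchEnsemble**. Frozen modulations with $v\equiv1$ give a **dropout ensemble** with fixed masks.

### 3.1 Training of Embedded Ensembles

Fix a finite training set $X$ and a finite set $\mathcal X\supset X$ of inputs at which we observe the models. Model $\alpha$ has a label vector $y_\alpha\in\mathbb R^X$, bounded by a fixed constant. Ordinary ensembling is the case $y_\alpha\equiv y$.

Let $\theta$ collect all parameters, with initial value $\theta_0$. We consider the gradient flow

$$
\dot\theta=-P\nabla\mathcal L(\theta),\qquad \mathcal L=\tfrac12\sum_\alpha\|r_\alpha\|^2,\qquad r_\alpha=f_\alpha(X)-y_\alpha. \tag{2}
$$

The diagonal matrix $P$ equals

- $1$ on the *hidden* matrices $W^2,\dots,W^L$;
- $\rho=\gamma_0/M$ on the *end* layers $W^1$ and $a$, where $1\le\gamma_0\le M$;
- $1$ or $0$ on each of the two types of modulation, according to whether it is trained.

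Velikanov et al. (2022) multiply the averaged gradient of all shared weights by one factor $\gamma(M)\in\{1,M\}$. Here the factor is $M$ for the hidden matrices and $\gamma_0$ for the end layers. The main case is $\gamma_0=1$.

The flow exists for all times, since $\|\theta(t)-\theta_0\|^2\le t\mathcal L(\theta_0)$.

## 4 Theoretical Analysis

### 4.1 Output dynamics

The outputs satisfy $\dot f_\alpha(x)=-\sum_\beta\Theta_{\alpha\beta}(x,X)r_\beta$, where

$$
\Theta_{\alpha\beta}(x,x')=\nabla f_\alpha(x)^{\mathsf T}P\,\nabla f_\beta(x').
$$

We regard $\Theta$ as a square matrix of size $M|\mathcal X|$. It splits as $\Theta^{\rm hid}+\Theta^{\rm end}+\Theta^{\rm ind}$ according to the three groups of parameters above.

**Single network.** Let $\bar\Theta=\mathbb E\,\Theta_{11}(\theta_0)$ be the mean NTK of one model with these learning rates. We make the usual nondegeneracy assumption: $\bar\Theta(X,X)\succeq\lambda I$ for a fixed $\lambda>0$. A model trained alone with this kernel evolves as

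$$
f^{\rm lin}_\alpha(x,t)=f_\alpha(x,0)-\bar\Theta(x,X)\bar\Theta(X,X)^{-1}\big(I-e^{-t\bar\Theta(X,X)}\big)\big(f_\alpha(X,0)-y_\alpha\big). \tag{3}
$$

**Embedded Ensemble.** The quantities $M,\gamma_0,\mu$ may depend on $N$. The interference between models is governed by

$$
\kappa=\frac{\sqrt M}{N}+\sqrt{\frac{\gamma_0}{N}}+M\mu^4+\gamma_0\mu^2. \tag{4}
$$

An event holds *with overwhelming probability* if its complement has probability $O(N^{-K})$ for every $K$.

**Theorem 1 (Independent regime).** *Fix $\varepsilon,\eta>0$ and suppose that $\kappa\le N^{-\varepsilon}$. The following statements hold with overwhelming probability.*

1. **(Dynamic independence)** *We have $\sup_{t\ge0}\|\Theta(\theta(t))-I_M\otimes\bar\Theta\|_{\rm op}\le N^\eta\kappa$, and $\mathcal L(\theta(t))\le e^{-\lambda t}\mathcal L(\theta_0)$.*
2. **(Outputs)** *We have*
$$\sup_{t\ge0}\ \max_{\alpha\le M,\ x\in\mathcal X}|f_\alpha(x,t)-f^{\rm lin}_\alpha(x,t)|\le N^\eta\kappa .$$
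3. **(Independence)** *Suppose that $u$ is standard Gaussian and that the covariance $\bar\Sigma$ of $f_1(\mathcal X,0)$ satisfies $\bar\Sigma\succeq\lambda I$. Then part 2 remains true when the vectors $f_\alpha(\mathcal X,0)$ in (3) are replaced by suitably coupled i.i.d. $\mathcal N(0,\bar\Sigma)$ vectors. The $M$ comparison trajectories are then exactly independent.*
4. **(Ensemble prediction)** *If $\mu=0$ and $y_\alpha\equiv y$, then for all $t\ge0$ and $x\in\mathcal X$,*
$$\big|f^{\rm ens}(x,t)-\bar\Theta(x,X)\bar\Theta(X,X)^{-1}(I-e^{-t\bar\Theta(X,X)})y\big|\le N^\eta(\kappa+M^{-1/2}).$$

For $\gamma_0=1$ and $\mu=0$, the theorem covers $M\le N^{s}$ for every $s<2$. For $\gamma_0=1$ and $M\ge N$ we have $\kappa\asymp\sqrt M/N+M\mu^4$, because $2\mu^2\le M\mu^4+1/M$. Neither term can be improved.

**Theorem 2 (Sharpness).** *Let $\gamma_0=1$, $M\ge N^{1+\varepsilon}$ and $\kappa\le N^{-\varepsilon}$. Let $y_\alpha\equiv y$ be fixed, with $y^{\mathsf T}\bar\Theta^{\rm hid}(X,X)y$ bounded away from zero. Assume one of the following:*

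1. **(Centered modulations)** *$\mu=0$.*
2. **(Shifted modulations)** *$\phi>0$, $\phi'>0$, initially $v\equiv1$, and $y$ has nonnegative entries.*

*Then there is $c>0$ such that, for every $\eta>0$ and all large $N$,*

$$
\mathbb P\Big(\sup_{t\ge0}\|f_1(X,t)-f_1^{\rm lin}(X,t)\|\ge N^{-\eta}\big(\sqrt M/N+M\mu^4\big)\Big)\ge c .
$$

The next theorem makes no reference to a training method.

**Theorem 3 (Capacity).** *Let $\mu=0$, let the modulations be frozen, and fix $R>0$. There is a constant $C$ such that, with overwhelming probability, all weights with $\|\mathbf w\|\le N^R$ satisfy:*

1. **(No fitting)** $\ \mathcal L(\mathbf w)\ge\frac12\sum_\alpha\|y_\alpha\|^2-CN^2\log(MN)$.
2. **(Collapse of the average)** $\ f^{\rm ens}(x)^2\le \dfrac{CN^2\log(MN)}{M}\Big(1+\dfrac1M\sum_\alpha f_\alpha(x)^2\Big)$ *for all $x\in\mathcal X$.*

The proofs are in Section B.4. For Theorem 1, we construct a class of random variables that depend weakly on the signs of the initial parameters. The class is preserved by forward propagation, backpropagation and summation over models. Picard iteration contracts in it and produces an extremely accurate approximate trajectory. The same estimates bound the negative curvature of the loss along that trajectory, which forces the true flow to follow it.

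### 4.2 Boundaries of the independent regime

**Number of models.** Take frozen centered modulations, $\gamma_0=1$, common labels and $M=N^s$. For $0<s<2$, every model interpolates the data, and the ensemble converges to kernel regression. Thus $O(N^2)$ trainable weights reproduce an ensemble that would otherwise use order $N^{2+s}$.

For $s>2$, the flow stays in a ball of polynomial radius for any polynomial time, and the loss does not increase. By Theorem 3, the ensemble prediction then tends to zero on the training set. So adding models first removes the variance of the prediction and eventually destroys the fit. This agrees qualitatively with the inverted-U curves of Velikanov et al. (2022).

**Gradient scaling.** The end layers cannot be treated like the others. At initialization, the contribution of $a$ to $\Theta$ has rank at most $N$ and trace of order $\gamma_0$. It therefore has an eigenvalue of order at least $\gamma_0/N$. With $\gamma_0=M$, the kernel is far from $I_M\otimes\bar\Theta$ as soon as $M\gg N$.

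**Mean of the modulations.** At fixed $M$ and infinite width, exact independence requires centered modulations. For large ensembles with $\gamma_0=1$, the relevant parameter is $M\mu^4$. Independence holds while it is polynomially small, and by Theorem 2 the deviation grows in proportion to it.

## 5 Conclusion

The number of independently trained models that a deep network can hold is, up to a factor $N^{o(1)}$, its number of shared weights. Gradient flow from the standard initialization attains this capacity after a change of learning rate in two layers. For frozen modulations, no method with polynomially bounded weights does substantially better.

Our results assume smooth activations, the square loss and a fixed data set. They do not describe the dynamics in the critical windows $M\asymp N^2$ and $M\mu^4\asymp1$, and they do not locate the best ensemble size within the independent regime.

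---

# Supplementary Material

## A Weak dependence on signs

Let $(\chi_e)$ be finitely many independent uniform signs, independent of all other randomness. Give each sign a weight $\omega_e\in(0,1]$. For a set $S$, put $\chi_S=\prod_{e\in S}\chi_e$ and $\omega(S)=\prod_{e\in S}\omega_e$.

Let $Y^S$ denote the random variable $Y$ with the signs in $S$ flipped. Define $D_eY=(Y-Y^{\{e\}})/2$ and $D_S=\prod_{e\in S}D_e$. The operators $D_e$ are commuting orthogonal projections, and

$$
D_S(YZ)=\sum_{T\subset S}(D_TY)^{S\setminus T}\,D_{S\setminus T}Z. \tag{5}
$$

For deterministic $c>0$, we write $Y\in c\,\mathcal C$ if

$$
\|D_SY\|_{L^p}\le C_{|S|,p}\;c\;\omega(S)\qquad\text{for all }S\text{ (including }S=\emptyset)\text{ and all }p<\infty. \tag{6}
$$

Such statements always concern families of random variables. The constants are uniform in $N,M,\gamma_0,\mu$, the weights $\omega_e$, time, and all neuron and model indices. For vectors and matrices the statements are meant entrywise. By Minkowski's inequality, they can be summed and integrated.

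**Lemma 4 (Smooth functions).** *Let $F$ be a smooth function of a fixed number of variables, with derivatives of every order polynomially bounded. If $Y_1,\dots,Y_m\in\mathcal C$, then $F(Y)\in\mathcal C$.*

*Proof.* Extend $Y$ multilinearly in the signs in $S$ to a function $Y(s)$ on $[-1,1]^S$. Then $D_SF(Y)$ equals $\chi_S$ times the average of $\partial_SF(Y(s))$ over this cube.

By the chain rule, $\partial_SF(Y(s))$ is a sum over partitions of $S$. Each term is a derivative of $F$ at $Y(s)$ times one factor $\partial_TY_i(s)$ for each block $T$. Since $\|\partial_TY_i(s)\|_{L^p}\le2^{|S|}\|D_TY_i\|_{L^p}$, Hölder's inequality gives (6). ∎

Let $\mathcal A_e$ consist of the variables $\chi_eY+\omega_eY'$ with $Y,Y'\in\mathcal C$. Since $\omega_e\chi_e\in\mathcal C$ and $\chi_e^2=1$,

$$
\omega_e\mathcal A_e\subset\mathcal C,\qquad \mathcal A_e\cdot\mathcal A_e\subset\mathcal C. \tag{7}
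$$

**Lemma 5 (Summation).** *Let $T_\nu$ be sets of at most $q$ signs, with $q$ fixed. Let $b_\nu\ge0$ be deterministic, $Y_\nu\in\mathcal C$ and $A_{\nu e}\in\mathcal A_e$. Then*

$$
\sum_\nu b_\nu Y_\nu\prod_{e\in T_\nu}A_{\nu e}\in\Lambda\,\mathcal C,\qquad\text{where}\quad \Lambda=\max_R\ \omega(R)^{-2}\sum_{\nu:\,T_\nu\supset R}b_\nu\,\omega(T_\nu).
$$

*The maximum is over all sets of signs, including the empty set.*

*Proof.* Expanding the product gives terms indexed by pairs $(\nu,T')$ with $T'\subset T_\nu$. Such a term has sign factor $\chi_{T'}$ and coefficient $b_\nu\omega(T_\nu\setminus T')$. This increases $\Lambda$ by a factor at most $2^q$, so we may assume $A_{\nu e}=\chi_e$.

Fix $S$ and an even integer $p$. We have $D_S(\chi_{T_\nu}Y_\nu)=\chi_{T_\nu}Z_\nu$, where $Z_\nu$ is the average of $D_{S\setminus T_\nu}Y_\nu$ over the signs in $S\cap T_\nu$.

Given $\nu_1,\dots,\nu_p$, write $T_k=T_{\nu_k}$. Let $U$ be the set of signs outside $S$ that belong to exactly one $T_k$. The product $\prod_k\chi_{T_k}$ is odd in every sign of $U$. By (5), (6) and Hölder's inequality,

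$$
\Big|\mathbb E\prod_k\chi_{T_k}Z_{\nu_k}\Big|\le\mathbb E\Big|D_U\prod_kZ_{\nu_k}\Big|\le C\,\omega(S)^p\,\frac{\omega(U)}{\prod_k\omega(T_k\cap S)}.
$$

Put $R_k=T_k\cap(S\cup T_1\cup\dots\cup T_{k-1})$. We claim that

$$
\frac{\omega(U)}{\prod_k\omega(T_k\cap S)}\le\prod_k\frac{\omega(T_k)}{\omega(R_k)^2}.
$$

Indeed, consider a sign $e$ that lies in $m\ge1$ of the sets $T_k$. If $e\in S$, it contributes $\omega_e^{-m}$ to both sides. Otherwise it contributes $\omega_e^{2-m}$ on the right, while on the left it contributes $\omega_e$ if $m=1$ and $1$ if $m\ge2$.

Multiply by $\prod_kb_{\nu_k}$ and sum over $\nu_p,\dots,\nu_1$ in this order. Given the earlier indices, $R_k$ takes at most $2^{|S|+pq}$ values, and each value contributes at most $\Lambda$. Hence the $p$-th moment of $D_S\sum_\nu b_\nu\chi_{T_\nu}Y_\nu$ is at most $C(\omega(S)\Lambda)^p$. ∎

We write $Y\prec c$ if $\|Y\|_{L^p}\le C_{p,\eta}N^\eta c$ for all $p<\infty$ and $\eta>0$. This relation is preserved by products, integrals, and maxima over polynomially many indices. It implies that $|Y|\le N^\eta c$ with overwhelming probability, for every $\eta>0$.

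## B Embedded Ensembles at finite width

### B.1 Setup

Until the proof of Theorem 3 we assume $\kappa\le N^{-\varepsilon}$. In particular $M\le N^2$, so $\theta$ has $O(N^3)$ coordinates. Note also that $\kappa\ge N^{-1/2}$.

**Gradients.** Define the backward variables by

$$
g^L_{\alpha i}=a_i,\qquad q^l_{\alpha i}=v^l_{\alpha i}\,\phi'(v^l_{\alpha i}z^l_{\alpha i})\,g^l_{\alpha i},\qquad g^{l-1}_{\alpha j}=N^{-1/2}\sum_iW^l_{ij}u^l_{\alpha i}q^l_{\alpha i}. \tag{8}
$$

Omitting the index $\alpha$, we have

$$
\begin{gathered}
\frac{\partial f}{\partial W^l_{ij}}=\frac{u^l_iu^{l-1}_jq^l_ih^{l-1}_j}{N}\quad(l\ge2),\qquad
\frac{\partial f}{\partial W^1_{ik}}=\frac{u^1_iq^1_ix_k}{\sqrt{NN_0}},\qquad
\frac{\partial f}{\partial a_i}=\frac{u^L_ih^L_i}{\sqrt N},\\
\frac{\partial f}{\partial u^l_i}=\frac{g^l_ih^l_i}{\sqrt N},\qquad
\frac{\partial f}{\partial v^l_i}=\frac{u^l_ig^l_iz^l_i\,\phi'(v^l_iz^l_i)}{\sqrt N}.
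\end{gathered}\tag{9}
$$

Let $J$ be the Jacobian of all outputs, so that $\Theta=JPJ^{\mathsf T}$. In equations for residuals we restrict $J$ and $\Theta$ to $X$. Elsewhere, residuals are extended by zero to $\mathcal X$. The superscript "off" keeps only the blocks $\alpha\ne\beta$. Modulations do not contribute to these blocks.

**Two scales.** Call a number $\sigma$ *admissible* if

$$
\max(|\mu|,N^{-1/2})\le\sigma\le\sigma_*:=\min(M^{-1/4},\gamma_0^{-1/2}),
$$

and put $\tau=1/(\sigma\sqrt N)$. Both $\sigma$ and $\tau$ lie in $[N^{-1/2},1]$. We apply Section A to two families of signs:

- the signs of the initial entries of $W^2,\dots,W^L$, with weight $\omega_e=\tau$;
- the signs of the initial values of $u^l_{\alpha i}-\mu$, with weight $\omega_e=\sigma$.

The other coordinates $e$ of $\theta$ carry no sign, and for them we set $\omega_e=1$.

Let $\mathcal V$ consist of the random vectors $V$ with $V_e\in\omega_e\mathcal C$ for all $e$. If $\theta\in\theta_0+\mathcal V$, then $\theta_e\in\mathcal A_e$ for signed coordinates, because $|\mu|\le\sigma$. For the other coordinates, $\theta_e\in\mathcal C$.

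A function $F(\theta)$ is *$b$-regular* if $F(\theta)\in b\,\mathcal C$ and $\partial_VF(\theta)\in b\,\mathcal C$ for all $\theta\in\theta_0+\mathcal V$ and $V\in\mathcal V$. Here $\partial_V$ is the directional derivative. Integrating along a segment gives

$$
\theta,\theta'\in\theta_0+\mathcal V,\quad\theta'-\theta\in b'\mathcal V\quad\Longrightarrow\quad F(\theta')-F(\theta)\in bb'\mathcal C. \tag{10}
$$

**Six sums.** For every admissible $\sigma$, Lemma 5 gives the bounds in the table, up to constant factors. Here $Y\in\mathcal C$ may depend on all indices. The letters $u,u'$ refer to adjacent layers, and each factor $W,u,u'$ may be any element of the corresponding $\mathcal A_e$.

| | Sum | Bound on $\Lambda$ |
|---|---|---|
| (S1) | $N^{-1/2}\sum_jW_{ij}u_{\alpha j}Y$, or its transpose | $1$ |
| (S2) | $N^{-1}\sum_\beta u_{\beta i}u'_{\beta j}Y$ | $\tau^2$ |
| (S3) | $\rho N^{-1/2}\sum_\beta u_{\beta i}Y$ | $N^{-1/2}\max(\gamma_0\sigma,\rho/\sigma)\le\tau$ |
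| (S4) | $N^{-2}\sum_{\beta\ne\alpha}\sum_{i,j}u_{\alpha i}u_{\beta i}u'_{\alpha j}u'_{\beta j}Y$ | $M\sigma^4+\tau^4$ |
| (S5) | $\rho N^{-1}\sum_{\beta\ne\alpha}\sum_iu_{\alpha i}u_{\beta i}Y$ | $\gamma_0\sigma^2+\tau^2$ |
| (S6) | $N^{-3/2}\sum_{\beta\ne\alpha}\sum_ju_{\beta i}u'_{\beta j}u'_{\alpha j}Y$ | $M\sigma^4\tau+\tau^3+N^{-1/2}$ |

In (S1)–(S3) the sets $T_\nu$ are disjoint. For $m$ disjoint sets of weight $\omega$ and a common coefficient $b$, we have $\Lambda=b\max(m\omega,1/\omega)$. The bounds follow from $\sigma\tau=N^{-1/2}$, $M\sigma^4\le1$ and $\gamma_0\sigma^2\le1$.

For the other sums, we count the terms containing a given set $R$. For $|R|=0,1,2,\dots$ these counts are at most

- $MN^2,\ MN,\ M+N,\ 1,\ 1$ in (S4);
- $MN,\ M,\ 1$ in (S5);
- $MN,\ M+N,\ 1,\ 1$ in (S6).

Multiply each count by the prefactor and by $\sigma^{|T_\nu|-2|R|}$. The bounds follow from $N\sigma^2\ge1$ and $N^{-1}=\sigma^2\tau^2\le\sigma^4+\tau^4$.

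**Choice of scale.** For $k=2,3,4$ put $\sigma_k=\max(|\mu|,N^{-1/2}\kappa^{-1/k})$, with corresponding $\tau_k$. By (4),

$$
\tau_k\le\kappa^{1/k},\qquad\gamma_0\sigma_k^2\le\kappa,\qquad M\sigma_k^4\le\max(\kappa,\kappa^{2-4/k}).
$$

So these three values and $\sigma_*$ are admissible, and

$$
\Lambda\le C\kappa\quad\text{for (S3) at }\sigma_*,\ \text{ (S4) at }\sigma_4,\ \text{ (S5) at }\sigma_2,\ \text{ (S6) at }\sigma_3. \tag{11}
$$

For (S3) we used that $\gamma_0\sigma_*$ and $\rho/\sigma_*$ are both at most $\sqrt{\gamma_0}$.

The scale $\sigma$ enters only the estimates. None of the random objects below depends on it, so we may use different scales to bound different sums.

### B.2 Regularity, concentration and an approximate trajectory

**Proposition 6.** *Let $\sigma$ be admissible. Let $c=(c_\beta(x))\in\mathcal C$ be held fixed under $\partial_V$.*

1. *The variables $z,h,g,q$ and the entries of $\Theta_{\alpha\alpha}$ are $1$-regular. Moreover, $f_\alpha(x;\theta_0)\in\mathcal C$.*
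2. *The coordinate $(PJ^{\mathsf T}c)_e$ is $\tau\omega_e$-regular.*
3. *The entries of $\Theta^{\rm hid,off}c$ are $(M\sigma^4+\tau^4)$-regular. Those of $\Theta^{\rm end,off}c$ are $(\gamma_0\sigma^2+\tau^2)$-regular.*

**Proposition 7.** *At initialization, $\Theta_{\alpha\alpha}-\bar\Theta\prec N^{-1/2}$. Likewise $\Sigma_\alpha-\mathbb E\Sigma_\alpha\prec N^{-1/2}$, where $\Sigma_\alpha(x,x')=N^{-1}\sum_ia_i^2h^L_{\alpha i}(x)h^L_{\alpha i}(x')$.*

**Proposition 8.** *For every $K$ there are random paths $\tilde\theta,\tilde r$, starting at $\theta_0,r(0)$, such that*

$$
\dot{\tilde\theta}=-PJ(\tilde\theta)^{\mathsf T}\tilde r+\xi,\qquad\dot{\tilde r}=-\Theta(\tilde\theta)\tilde r+\zeta,\qquad\int_0^\infty(\|\xi\|+\|\zeta\|)\,dt\prec N^{-K}, \tag{12}
$$

*with $\xi$ in the range of $P$. Uniformly in $t\ge0$, they satisfy:*

1. *For every admissible $\sigma$, we have $\tilde r,\dot{\tilde r}\in e^{-\lambda t/2}\mathcal C$ and $\dot{\tilde\theta}\in\tau e^{-\lambda t/2}\mathcal V$.*
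2. *$\Theta_{\alpha\alpha}(\tilde\theta(t))-\Theta_{\alpha\alpha}(\theta_0)\prec\min(t,1)\,\kappa$.*
3. *With $H(t)=\sum_{\alpha,x}\tilde r_\alpha(x,t)\nabla^2f_\alpha(x;\tilde\theta(t))$,*
$$\|\Theta(\tilde\theta(t))-I_M\otimes\bar\Theta\|_{\rm op}\prec\kappa,\qquad\|P^{1/2}H(t)P^{1/2}\|_{\rm op}\prec\kappa^{1/4}e^{-\lambda t/2}.$$

### B.3 Proofs of Propositions 6–8

*Proof of Proposition 6.* By Lemma 4, smooth functions of $1$-regular variables are $1$-regular. If $Y$ is $1$-regular, each sum in the table is $\Lambda$-regular. Indeed, $\partial_V$ either replaces $Y$ by $\partial_VY\in\mathcal C$ or replaces one factor $\theta_e$ by $V_e\in\mathcal A_e$.

**1.** The variables $z^1,v,a$ are $1$-regular. Forward induction in (1) and backward induction in (8), both using (S1), give the claim for $z,h,g,q$.

By (7), $(u^l_{\alpha i})^2$ is $1$-regular. The explicit factors $u$ in (9) enter $\Theta_{\alpha\alpha}$ only through their squares. Hence $\Theta_{\alpha\alpha}$ is a bounded combination of averages of $1$-regular variables.

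For the initial output, temporarily add the signs of the $a_i$ to our family, with weight $\tau$. The variable $h^L(\theta_0)$ does not depend on them, so it remains in $\mathcal C$. The formula for $f_\alpha$ is then a sum of type (S1).

**2.** Insert (9). Hidden weights give (S2), with bound $\tau^2=\tau\omega_e$. End weights give (S3), with bound $\tau$. A coordinate $u$ gives $N^{-1/2}Y=\tau\sigma Y$. A coordinate $v$ gives $N^{-1/2}uY=\tau(\sigma u)Y$, and $\sigma u$ is $1$-regular by (7).

**3.** By (9), these entries are sums of boundedly many terms of types (S4) and (S5), respectively. ∎

*Proof of Proposition 7.* We start with a deterministic estimate for one model at two parameter values $\theta,\theta'$. In this proof, primes denote values at $\theta'$.

Let $B\ge2$ bound all entries of $u,v,z,g$ at both points, and also $N^{-1/2}\|W^l\|_{\rm op}$ for $l\ge2$ at $\theta$ only. Let $\Delta$ be the largest root mean square norm among the changes of $u^l$, $v^l$, $a$ and the columns of $W^1$, and the vectors

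$$
N^{-1/2}(W'^l-W^l)(u'^{\,l-1}h'^{\,l-1}),\qquad N^{-1/2}(W'^l-W^l)^{\mathsf T}(u'^{\,l}q'^{\,l}),\qquad l\ge2. \tag{13}
$$

Products of vectors are entrywise. We have

$$
z'^{\,l}-z^l=N^{-1/2}(W'^l-W^l)(u'^{\,l-1}h'^{\,l-1})+N^{-1/2}W^l(u'^{\,l-1}h'^{\,l-1}-u^{l-1}h^{l-1}),
$$

and a similar identity for $g$. By forward and then backward induction, all $z^l$ and $g^l$ change by at most $CB^C\Delta$ in root mean square norm.

By (9), $\Theta_{\alpha\alpha}$ is a sum of products of averages over neurons of smooth functions of $u,v,z,g$. Therefore

$$
\|\Theta_{\alpha\alpha}(\theta')-\Theta_{\alpha\alpha}(\theta)\|\le CB^C\Delta. \tag{14}
$$

Since $\Delta\le CB^CN^{-1/2}\|\theta'-\theta\|$, the gradient of $\Theta_{\alpha\alpha}$ has norm at most $CB^CN^{-1/2}$. At $\theta_0$ we may take $B\prec1$, by Proposition 6 and the standard norm bound for Gaussian matrices.

We now use the Gaussian Poincaré inequality in $L^p$ (Pisier, 1986): a smooth function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_{L^p}\le C_p\big\|\,\|\nabla F\|\,\big\|_{L^p}$, with $C_p$ independent of the dimension. This proves the claim for Gaussian or constant modulations.

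Modulations equal to $\pm1$ can be absorbed into the adjacent Gaussian weights. This changes each derivative in (9) by a sign that does not depend on the input. So $\Theta_{\alpha\alpha}$ has the same law as when these modulations equal 1. The whole argument applies equally to $\Sigma_\alpha$. ∎

*Proof of Proposition 8.*

**Step 1: the unperturbed evolution.** On the training set, let $A_\alpha=\Theta_{\alpha\alpha}(\theta_0)-\bar\Theta$. Choose a smooth function $\vartheta$ on symmetric matrices, with values in $[0,1]$, that equals 1 for $\|A\|_{\rm op}\le\lambda/8$ and 0 for $\|A\|_{\rm op}\ge\lambda/4$. Let $Q$ be block diagonal with blocks $\bar\Theta+\vartheta(A_\alpha)A_\alpha$. Then $Q\succeq\frac34\lambda I$.

By Duhamel's formula, the $k$-th derivatives of $A\mapsto e^{-t(\bar\Theta+\vartheta(A)A)}$ are bounded by $C_k(1+t)^ke^{-3\lambda t/4}$. Lemma 4 gives

$$
Q\in\mathcal C,\qquad e^{-tQ}\in e^{-2\lambda t/3}\mathcal C. \tag{15}
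$$

By Proposition 7, all moments of $\Theta_{\alpha\alpha}(\theta_0)-Q_{\alpha\alpha}$ are smaller than any power of $N$. Since $\omega(S)\ge N^{-|S|/2}$, this difference lies in $\tau\mathcal C$.

Put $E(\theta)=\Theta(\theta)-Q$ and $\delta=\tau+M\sigma^4+\gamma_0\sigma^2\le3$. Suppose that $\theta,\theta'\in\theta_0+\tau\mathcal V$, that $\theta'-\theta\in b\tau\mathcal V$, and that $c\in\mathcal C$. Proposition 6 and (10) give

$$
\begin{aligned}
E(\theta)c&\in\delta\,\mathcal C, & (E(\theta')-E(\theta))c&\in b\delta\,\mathcal C,\\
PJ(\theta)^{\mathsf T}c&\in\tau\mathcal V,\qquad & P(J(\theta')-J(\theta))^{\mathsf T}c&\in b\delta\tau\,\mathcal V.
\end{aligned}\tag{16}
$$

**Step 2: Picard iteration.** Start from $\theta^{(0)}\equiv\theta_0$ and $r^{(0)}\equiv0$. Define

$$
\begin{aligned}
r^{(k+1)}(t)&=e^{-tQ}r(0)-\int_0^te^{-(t-s)Q}E(\theta^{(k)}(s))\,r^{(k)}(s)\,ds,\\
\theta^{(k+1)}(t)&=\theta_0-\int_0^tPJ(\theta^{(k)}(s))^{\mathsf T}r^{(k+1)}(s)\,ds.
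\end{aligned}\tag{17}
$$

We claim that, for every admissible $\sigma$ and every fixed $k\ge0$,

$$
r^{(k+1)}-r^{(k)}\in\delta^ke^{-\lambda t/2}\mathcal C,\qquad\theta^{(k+1)}-\theta^{(k)}\in\delta^k\tau\mathcal V. \tag{18}
$$

For $k=0$ this follows from $r(0)\in\mathcal C$, (15) and (16).

Suppose (18) holds for all indices below $k$. Then the iterates up to index $k$ lie in $e^{-\lambda t/2}\mathcal C$ and $\theta_0+\tau\mathcal V$, respectively. By (16),

$$
\zeta^{(k)}:=E(\theta^{(k)})r^{(k)}-E(\theta^{(k-1)})r^{(k-1)}\in\delta^ke^{-\lambda t/2}\mathcal C.
$$

The blocks of $Q$ have bounded size, and $\int_0^te^{-2\lambda(t-s)/3}e^{-\lambda s/2}ds\le(6/\lambda)e^{-\lambda t/2}$. This gives the first half of (18). Next, by (16),

$$
\xi^{(k)}:=P\big(J(\theta^{(k)})-J(\theta^{(k-1)})\big)^{\mathsf T}r^{(k)}\in\delta^k\tau e^{-\lambda t/2}\mathcal V.
$$

The time derivative of $\theta^{(k+1)}-\theta^{(k)}$ is $-\xi^{(k)}-PJ(\theta^{(k)})^{\mathsf T}(r^{(k+1)}-r^{(k)})$. Integrating it gives the second half.

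Take $(\tilde\theta,\tilde r)=(\theta^{(k)},r^{(k)})$. Differentiating (17) gives part 1, and gives the equations in (12) with $\xi=\xi^{(k)}$ and $\zeta=\zeta^{(k)}$. At $\sigma=\sigma_4$ we have $\delta\le3\kappa^{1/4}\le3N^{-\varepsilon/4}$. So a sufficiently large fixed $k$ gives the integral bound in (12).

**Step 3: diagonal blocks.** Apply (14) to $\theta=\theta_0$ and $\theta'=\tilde\theta(t)$. Again $B\prec1$ by Proposition 6. By (17), every entry of the vectors defining $\Delta$ is an integral over $s\in[0,t]$. We check that the integrand is $O(\kappa e^{-\lambda s/2})$ in every $L^p$, using (9).

- For modulations, the integrand has a prefactor $N^{-1/2}\le\kappa$.
- For end layers, it is of type (S3), and we use (11).
- For the vectors (13), the models $\beta\ne\alpha$ contribute sums of type (S6), and we use (11). The model $\beta=\alpha$ contributes $O(N)$ terms with prefactor $N^{-3/2}$.

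Thus $\Delta\prec\min(t,1)\kappa$, which proves part 2.

**Step 4: operator norms.** We have $PHV=\partial_V(PJ^{\mathsf T}\tilde r)$, with $\tilde r$ held fixed. By Proposition 6, the matrix $PH$ maps $\mathcal V$ into $b\mathcal V$, where $b=\tau e^{-\lambda t/2}$.

Apply it $2m$ times to the $e$-th basis vector multiplied by $\omega_e$, and read off coordinate $e$. This gives $((PH)^{2m})_{ee}\in b^{2m}\mathcal C$. Since $H$ is symmetric,

$$
\mathbb E\|P^{1/2}HP^{1/2}\|_{\rm op}^{2m}\le\mathbb E\operatorname{tr}(PH)^{2m}\le C_mN^3b^{2m}.
$$

As $m$ is arbitrary, the norm is $\prec b$. Taking $\sigma=\sigma_4$ gives the stated bound.

In the same way, the symmetric matrices $\Theta^{\rm hid,off}(\tilde\theta)$ and $\Theta^{\rm end,off}(\tilde\theta)$ map $\mathcal C$ into $\kappa\mathcal C$, at $\sigma_4$ and $\sigma_2$ respectively. Their norms are therefore $\prec\kappa$. Part 2 and Proposition 7 bound the diagonal blocks. ∎

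### B.4 Proofs of Theorems 1–3

*Proof of Theorem 1.* Take the paths of Proposition 8 with $K$ large. We first show that, with overwhelming probability,

$$
\sup_{t\ge0}\|\theta(t)-\tilde\theta(\min(t,N))\|\le N^{-K/2}. \tag{19}
$$

The bounds below hold with overwhelming probability, and the exponents $C$ do not depend on $K$.

By part 1 of Proposition 8, $\sup_t\|\tilde\theta(t)\|\le N^2$. On the ball of radius $N^2+1$, the outputs and their first three derivatives are bounded by $N^C$. By (12), the time derivative of $r(\tilde\theta)-\tilde r$ is $J\xi-\zeta$. Consequently,

$$
\sup_t\|r(\tilde\theta)-\tilde r\|\le N^{C-K},\qquad\int_0^N\big\|\dot{\tilde\theta}+P\nabla\mathcal L(\tilde\theta)\big\|\,dt\le N^{C-K}.
$$

On the range of $P$ define $\|V\|_P^2=V^{\mathsf T}P^{-1}V$. Since $\rho\ge N^{-2}$, we have $\|V\|\le\|V\|_P\le N\|V\|$. Put $V=\theta-\tilde\theta$.

The Hessian of the loss is $J^{\mathsf T}J+\sum_{\alpha,x}r_\alpha(x)\nabla^2f_\alpha(x)$, and its first term is positive semidefinite. As long as $\|V\|_P\le N^{-K/2}$, the second term differs from $H(t)$ by at most $N^{C-K/2}$ on the segment from $\tilde\theta$ to $\theta$. Hence

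$$
\frac{d}{dt}\|V\|_P\le\big(\|P^{1/2}HP^{1/2}\|_{\rm op}+N^{C-K/2}\big)\|V\|_P+\big\|\dot{\tilde\theta}+P\nabla\mathcal L(\tilde\theta)\big\|_P .
$$

By part 3 of Proposition 8, the coefficient of $\|V\|_P$ has integral at most 1 over $[0,N]$. Gronwall's inequality gives $\|V\|_P\le N^{C-K}<N^{-K/2}$. By continuity, this bound holds on all of $[0,N]$.

At time $N$ the vector $\tilde r$ is exponentially small, so $\|r(\theta(N))\|\le N^{C-K}$. On the ball of radius $N^{-K/2}$ around $\tilde\theta(N)$, the training kernel is at least $\frac\lambda2I$. While the flow stays in this ball, its residual decays like $e^{-\lambda(t-N)/2}$, and so its further path length is at most $N^{C-K}$. It therefore never leaves the ball. This proves (19).

**1. (Dynamic independence)** Apply part 3 of Proposition 8 on a grid of mesh $N^{-K}$ in $[0,N]$, with a union bound. The speed of $\theta$ and the Lipschitz constant of $\Theta$ are at most $N^C$, so (19) gives the bound at all times. In particular, the training kernel is always at least $\frac\lambda2I$, and $\dot{\mathcal L}\le-\lambda\mathcal L$.

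**2. (Outputs)** Define

$$
\psi_\alpha(t)=\big((\Theta(\tilde\theta(t))-I_M\otimes\bar\Theta)\,\tilde r(t)\big)_\alpha,\qquad d_\alpha(t)=\tilde r_\alpha(t)-e^{-t\bar\Theta(X,X)}r_\alpha(0).
$$

We have $\psi_\alpha(t)\prec\kappa e^{-\lambda t/2}$. For the off-diagonal blocks this follows from Proposition 6 and (11). For the diagonal block it follows from Propositions 7 and 8.

By (12), $\dot d_\alpha=-\bar\Theta d_\alpha-\psi_\alpha+\zeta_\alpha$ on $X$, with $d_\alpha(0)=0$. Thus $\int_0^\infty\|d_\alpha\|\,dt\prec\kappa$. Finally,

$$
\frac{d}{dt}\big(f_\alpha(x;\tilde\theta(t))-f^{\rm lin}_\alpha(x,t)\big)=-\bar\Theta(x,X)d_\alpha-\psi_\alpha(x)+\nabla f_\alpha(x)^{\mathsf T}\xi. \tag{20}
$$

Integrate the absolute value, take a union bound over $\alpha$, and use (19). After time $N$, the function $f^{\rm lin}_\alpha$ changes by an exponentially small amount.

**3. (Independence)** Condition on all initial parameters except $u^L$. Then $f_\alpha(\mathcal X,0)$ is a linear function of $u^L_\alpha$ with covariance $\Sigma_\alpha$. By polar decomposition it equals $\Sigma_\alpha^{1/2}G_\alpha$, where the $G_\alpha$ are i.i.d. standard Gaussian vectors. Since $\mathbb E\Sigma_\alpha=\bar\Sigma$, Proposition 7 gives

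$$
\|\Sigma_\alpha^{1/2}-\bar\Sigma^{1/2}\|\le\lambda^{-1/2}\|\Sigma_\alpha-\bar\Sigma\|\prec N^{-1/2}\le\kappa .
$$

Formula (3) is Lipschitz in the initial outputs, uniformly in $t$. We may therefore replace them by $\bar\Sigma^{1/2}G_\alpha$.

**4. (Ensemble prediction)** Given the initial shared weights, the outputs $f_\alpha(x,0)$ are independent and centered. Their moments are bounded, so the Marcinkiewicz–Zygmund inequality gives $f^{\rm ens}(x,0)\prec M^{-1/2}$. Now average (3) over $\alpha$ and use part 2. ∎

*Proof of Theorem 2.* Let $Z=y^{\mathsf T}(\Theta^{\rm off}(\theta_0)r(0))_1$. We first show that $|Z|\ge c\kappa$ with probability at least $c$. By Proposition 6 and (11), $\|Z\|_{L^4}\le C\kappa$. By the Paley–Zygmund inequality, it suffices to prove $\mathbb EZ^2\ge c\kappa^2$.

The substitution $a\to-a$ preserves $\Theta$ and changes the sign of all outputs. Therefore $\mathbb EZ^2\ge\mathbb EZ_0^2$, where

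$$
Z_0=\sum_{\beta\ne1}\langle\Gamma_1,\Gamma_\beta\rangle,\qquad\Gamma_\alpha=P^{1/2}\nabla_{\mathbf w}\big(y^{\mathsf T}f_\alpha(X)\big).
$$

Given $\mathbf w$, the $\Gamma_\alpha$ are i.i.d. vectors of dimension at most $CN^2$. Let $\bar\Gamma$ be their conditional mean and $\Xi$ their conditional second moment matrix. Using Cauchy–Schwarz as in the bound of Welch (1974),

$$
\mathbb E[Z_0^2\mid\mathbf w]=(M-1)\operatorname{tr}\Xi^2+(M-1)(M-2)\,\bar\Gamma^{\mathsf T}\Xi\,\bar\Gamma\ \ge\ \frac{cM(\operatorname{tr}\Xi)^2}{N^2}+cM^2\|\bar\Gamma\|^4 .
$$

Since $\mathbb E\operatorname{tr}\Xi\ge y^{\mathsf T}\bar\Theta^{\rm hid}y\ge c$, this settles the centered case.

In the shifted case we also need $\mathbb E\|\bar\Gamma\|^2\ge c\mu^4$. By (9), the conditional mean given $a$ of the $W^L_{ij}$-coordinate of $\Gamma_1$ is

$$
\frac{a_i}{N}\sum_{x\in X}y(x)\;\mu\,\mathbb E\big[\phi'(z^L_i(x))\,u^{L-1}_j\,h^{L-1}_j(x)\big].
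$$

Averaging over $W^L$ replaces $\phi'(z^L_i)$ by a positive continuous function of $s=N^{-1}\sum_k(u^{L-1}_kh^{L-1}_k)^2$. This does not depend on the sign of $u=u^{L-1}_j$. Moreover,

$$
\mu\,\mathbb E\big[u\,\big|\,|u|\big]=\mu|u|\tanh\frac{\mu|u|}{1-\mu^2}\ge0,
$$

and this is at least $c\mu^2$ when $|u|\ge1$. With probability bounded away from zero, $|u|\ge1$ while $s$ and $|z^{L-1}_j|$ are bounded by a constant. So the sum over $x$ is at least $c\mu^2$. Squaring, summing over $i,j$ and applying Jensen's inequality gives $\mathbb E\|\bar\Gamma\|^2\ge c\mu^4$.

It remains to pass from $Z$ to the trajectory. We may assume $\eta<\varepsilon$. Put $t_0=N^{-\eta/2}$, so that $N^{-1/2}\le t_0\kappa$.

For $t\le t_0$, part 1 of Proposition 8 gives $\tilde\theta(t)-\theta_0\in t_0\mathcal V$ and $\tilde r(t)-r(0)\in t_0\mathcal C$. We use Proposition 6 with (10) and (11) for the off-diagonal blocks, and Propositions 7 and 8 for the diagonal block. They give

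$$
\psi_1(t)-(\Theta^{\rm off}(\theta_0)r(0))_1\prec t_0\kappa,\qquad d_1(t)\prec t_0\kappa .
$$

Integrate (20) and use (19). With overwhelming probability,

$$
\big|y^{\mathsf T}\big(f_1(X,t_0)-f_1^{\rm lin}(X,t_0)\big)+t_0Z\big|\le N^{\eta/4}t_0^2\kappa=o(t_0\kappa).
$$

On the event $|Z|\ge c\kappa$, the deviation is therefore at least $c't_0\kappa$. This exceeds $N^{-\eta}\kappa$ for large $N$. ∎

*Proof of Theorem 3.* Replace each $u^L_\alpha$ by $s_\alpha u^L_\alpha$, with new independent uniform signs $s_\alpha$. This preserves the law of the ensemble and multiplies $f_\alpha$ by $s_\alpha$ for every $\mathbf w$. Condition on the original modulations.

With overwhelming probability, all modulations are at most $MN$ in absolute value. On the ball $\|\mathbf w\|\le N^R$, the outputs and their gradients are then bounded by $(MN)^{C}$. The ball has dimension $O(N^2)$. So it has a net of size $e^{T}$, where $N^2\le T\le CN^2\log(MN)$, that approximates every output to within $1/M$.

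Fix a point of the net. Let $F_\alpha$ be either $y_\alpha^{\mathsf T}f_\alpha(X)$ for all $\alpha$, or $f_\alpha(x)$ for all $\alpha$ with a fixed $x\in\mathcal X$. In both cases $F_\alpha$ is $s_\alpha$ times a fixed number. By Hoeffding's inequality,

$$
\Big|\sum_\alpha F_\alpha\Big|\le2\sqrt T\Big(\sum_\alpha F_\alpha^2\Big)^{1/2}
$$

except with probability $2e^{-2T}$. Take a union bound over the net and pass to the whole ball. With overwhelming probability, every $\mathbf w$ in the ball satisfies

$$
\Big|\sum_\alpha F_\alpha\Big|\le C\sqrt T\Big(1+\Big(\sum_\alpha F_\alpha^2\Big)^{1/2}\Big).
$$

The second choice of $F_\alpha$ gives part 2. For the first choice, the labels are bounded, so

$$
\sum_\alpha y_\alpha^{\mathsf T}f_\alpha(X)\le CT+\tfrac12\sum_\alpha\|f_\alpha(X)\|^2 .
$$

Expanding the squares in $\mathcal L$ gives part 1. ∎
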